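# PCTL Satisfiability is Highly Undecidable with Only Three Quantitative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chodil and Kučera proved that satisfiability for the F,G-fragment of Probabilistic Computational Tree Logic (PCTL) is $\Sigma^1_1$-hard, and that finite satisfiability is $\Sigma^0_1$-hard. In their reduction, the number of quantitative constraints (those with a threshold other than 0 and 1) grows with the input. We show that three such constraints suffice. The two problems are $\Sigma^1_1$-complete and $\Sigma^0_1$-complete already for conjunctions of a qualitative F,G-formula with one fixed formula containing three occurrences of $\mathbf F_{=1/2}$. For finite satisfiability in PCTL without step bounds, three is optimal: if at most two distinct path formulae carry quantitative constraints, then every finitely satisfiable formula has a model of exponential size, and the problem is decidable.

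## 1 Introduction

Once a logic is known to be undecidable, one asks how little of it is needed for undecidability. For first-order logic, a classical answer counts variables. Satisfiable sentences with two variables have models of exponential size, whereas satisfiability and finite satisfiability are undecidable with three [3].

The logic PCTL [12] describes Markov chains by constraining the probabilities of path formulae. Constraints with threshold 0 or 1 are *qualitative*, and the others are *quantitative*. Qualitative PCTL is decidable, and full PCTL is highly undecidable. It is therefore natural to count the path formulae that carry a quantitative constraint. We call their number the *dimension* of a formula. In this paper, we prove that the known hardness results hold in dimension three, and that finite satisfiability (without step bounds) is decidable in dimension two.

**Related work.** Satisfiability and finite satisfiability for qualitative PCTL are EXPTIME-complete, and finitely satisfiable qualitative formulae have models of exponential size [4]. Decidability is also known for step-bounded formulae [7], and for several fragments that restrict how quantitative F and G operators are nested and combined [14, 8]. Some of the latter results concern only finite models.

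Chodil and Kučera [9] proved that finite satisfiability is undecidable, using the next operator and step-bounded reachability. The closest result to ours is the main theorem of their subsequent paper [10]: in the F,G-fragment, satisfiability is $\Sigma^1_1$-hard and finite satisfiability is $\Sigma^0_1$-hard. Their formula has separate quantitative path formulae for every instruction of the simulated machine, so its dimension is unbounded.

We borrow several ideas. Representing counter values by extreme points of a planar convex set comes from [9, 10]. Controlling the order of visited labels by $\mathbf F_{=1}$ and its negation comes from [10, Appendix C]. Monniaux [16, 17] used points on a parabola, and their defect, to exclude convex mixtures from simulations of counter machines. Coding two counters by prime powers is due to Minsky [15]. Planar geometry also yields decidability for stopping stochastic games with two objectives [5], by different methods.

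**Our contribution.** Consider the fixed formula

$$\Theta\;\equiv\;\mathbf G_{=1}\bigwedge_{i=1}^{3}\big(b_i\Rightarrow \mathbf F_{=1/2}\,a_i\big).$$

We prove the following (Theorem 16).

1. For formulae $\Theta\wedge\psi$, where $\psi$ is a *qualitative* F,G-formula of nesting depth two, satisfiability is $\Sigma^1_1$-complete and finite satisfiability is $\Sigma^0_1$-complete.
2. Every finitely satisfiable formula $\varphi$ of dimension at most two, with next and unbounded until operators, has a model with $2^{O(|\varphi|)}$ states. Finite satisfiability for these formulae is in EXPSPACE.

Item 2 allows arbitrary nesting and any number of thresholds on the two path formulae. Together, the two items locate the exact decidability border for finite satisfiability. For general satisfiability, we do not settle dimensions one and two.

The reduction stores both counters in one point of a parabola and updates the point using a single auxiliary probability. Its key ingredient is a gadget that tests the counters and also contracts any deviation below the parabola, so that such deviations cannot exist even in infinite models. The small model property rests on moving the probability vectors of a model onto a few lines.

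## 2 Preliminaries

### 2.1 The Logic PCTL

We consider PCTL without step bounds. State and path formulae are given by

$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid P(\Phi)\bowtie r,\qquad\qquad \Phi::=\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi ,$$

where $a$ is an atomic proposition, ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$, and $r\in[0,1]$ is rational.

A *Markov chain* $M$ has a finite or countable set $S$ of states, a stochastic matrix $\mathit{Prob}$, and a valuation of the atomic propositions. A state $t$ is a *successor* of $s$ if $\mathit{Prob}(s,t)>0$. We write $\mathbb P_s(\Phi)$ for the probability that a run from $s$ satisfies $\Phi$, where $\mathbf X$ and $\mathbf U$ have their usual meaning. Then $s\models P(\Phi)\bowtie r$ iff $\mathbb P_s(\Phi)\bowtie r$. A formula is *(finitely) satisfiable* if it holds in some state of some (finite) Markov chain.

We abbreviate $\mathit{true}\,\mathbf U\,\varphi$ by $\mathbf F\varphi$, the formula $P(\mathbf F\varphi)\bowtie r$ by $\mathbf F_{\bowtie r}\varphi$, and $\mathbf F_{=0}\neg\varphi$ by $\mathbf G_{=1}\varphi$. In the *F,G-fragment*, every path subformula has the form $\mathbf F\varphi$. The *dimension* of $\varphi$ is the number of distinct $\Phi$ such that $\varphi$ has a subformula $P(\Phi)\bowtie r$ with $0<r<1$. Formulae of dimension zero are *qualitative*.

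### 2.2 Non-Deterministic Two-Counter Machines

A machine $\mathcal M$ has finitely many control states, including an initial state $q_0$ and some *accepting* states. It has finitely many transitions $(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathit{inc}_j$, $\mathit{dec}_j$ or $\mathit{zero}_j$ for some $j\in\{1,2\}$.

A *configuration* is a triple $(q,c_1,c_2)$ with $c_1,c_2\in\mathbb N$. The operation $\mathit{inc}_j$ increments $c_j$. The operation $\mathit{dec}_j$ is enabled if $c_j>0$ and decrements $c_j$. The operation $\mathit{zero}_j$ is enabled if $c_j=0$ and changes neither counter.

A *computation* is an infinite sequence of steps, starting in $(q_0,0,0)$ unless stated otherwise. It is *recurrent* if it visits accepting states infinitely often. By adding a non-accepting trap, we may assume that every control state has an outgoing transition.

**Proposition 1.**

(a) The existence of a recurrent computation of a given machine is $\Sigma^1_1$-hard [13, 1].

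(b) From a deterministic Minsky machine $\mathcal N$, one can compute a machine that has an ultimately periodic recurrent computation if $\mathcal N$ halts from empty counters, and no recurrent computation otherwise.

For (b), attach an increment–decrement cycle to the halting state and make this state the only accepting one. The halting problem in (b) is $\Sigma^0_1$-hard [15].

## 3 Simulating Two-Counter Machines with Three Probabilities

Fix a machine $\mathcal M$. This section describes the encoding and separates the logical part of the reduction from its geometric part.

### 3.1 Representing the configurations of $\mathcal M$

Put $\varepsilon=1/16$. The *code* of the counter values $c_1,c_2$ is $\xi=\varepsilon\,2^{-c_1}3^{-c_2}$. We represent it by the point $\mathbf p(\xi)=(\xi,\xi^2)$. For $u\in\mathbb R^2$ and $\mu>0$, let

$$D_\mu(u)=(\mu u_1,\mu^2u_2),\qquad d(u)=u_2-u_1^2 .$$

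We call $d(u)$ the *defect* of $u$. Note that $D_\mu(\mathbf p(\xi))=\mathbf p(\mu\xi)$ and $d(D_\mu u)=\mu^2d(u)$.

**Lemma 2.** Let $\bar u=\sum_t\kappa(t)u^t$ be a finite or countable convex combination of points of $[-1,1]^2$ with positive coefficients. Then $d(\bar u)\ge\sum_t\kappa(t)d(u^t)$. If $d(\bar u)=0$ and all $d(u^t)\ge0$, then all $u^t$ equal $\bar u$.

*Proof.* Both claims follow from the identity $d(\bar u)=\sum_t\kappa(t)d(u^t)+\sum_t\kappa(t)(u^t_1-\bar u_1)^2$. ∎

### 3.2 Simulating a computational step of $\mathcal M$

For a non-empty $J\subseteq\{2,3\}$, let $\Xi_J$ be the set of all $\varepsilon/m$, where $m\ge1$ has all its prime factors in $J$. Each operation is assigned a pair $(\lambda,J)$:

| | $\mathit{inc}_1$ | $\mathit{inc}_2$ | $\mathit{dec}_1$ | $\mathit{dec}_2$ | $\mathit{zero}_1$ | $\mathit{zero}_2$ |
|---|---|---|---|---|---|---|
| $\lambda$ | $1/2$ | $1/3$ | $2$ | $3$ | $1$ | $1$ |
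| $J$ | $\{2,3\}$ | $\{2,3\}$ | $\{2,3\}$ | $\{2,3\}$ | $\{3\}$ | $\{2\}$ |

The operation is enabled at the code $\xi$ iff $\lambda\xi\in\Xi_J$, and then $\lambda\xi$ is the new code.

A formula can constrain only an *average* of the points that follow a given state. By Lemma 2, this is enough as long as no point has a negative defect. The difficulty is that a negative defect could be passed along an infinite path forever.

To prevent this, we let the average give weight at most $\varepsilon$ to the rest of the simulation. The remaining weight goes to a *test* of the condition $\lambda\xi\in\Xi_J$, and tests never have negative defects. A negative defect would then have to grow by a factor of at least $16/9$ in every step, which is impossible in a bounded set.

### 3.3 From diagrams to formulae

A *diagram* is a finite directed graph without self-loops in which every node $n$ carries two sets $H(n),B(n)\subseteq\{1,2,3\}$. We say that $n$ *hits* the elements of $H(n)$ and *balances* those of $B(n)$. Nodes without successors are *sinks*.

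Consider a Markov chain in which every state is assigned a node. We say that the state lies *over* this node. Put

$$y_i(s)=2\cdot\mathbb P_s(\text{the run visits a state over a node that hits }i)-1 .$$

The chain is a *realization* of the diagram if the following conditions hold.

* **(R1)** States over sinks are absorbing. The successors of a state over any other node $n$ lie over successors of $n$.
* **(R2)** If $s$ lies over $n$ and $i\in B(n)$, then $y_i(s)=0$.

Given two sets of nodes $\mathit{Ctl}$ and $\mathit{Acc}$, a realization is *live* if every state over $\mathit{Ctl}$ can reach a state over $\mathit{Acc}$.

**Lemma 3.** Given a diagram, sets $\mathit{Ctl}$ and $\mathit{Acc}$, and a node $\rho$, one can compute a qualitative F,G-formula $\psi$ of nesting depth two with the following properties.

(a) If $s\models\Theta\wedge\psi$, then some live realization has a state $s'$ over $\rho$.

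(b) If a live realization has a state $s'$ over $\rho$, and each of its states can reach a state over a sink, then $\Theta\wedge\psi$ holds in a state $s$ of some Markov chain. This chain is finite if the realization is.

In both cases, $y_i(s')=2\,\mathbb P_s(\mathbf Fa_i)-1$ for $i=1,2,3$.

*Proof.* For $j\in\{0,1\}$, we use propositions $\mathit{cur}_{n,j}$ for all nodes $n$, and $\mathit{prev}_{n,j}$ for all non-sinks $n$. Let $\mathit{at}_n\equiv\mathit{cur}_{n,0}\vee\mathit{cur}_{n,1}$, and write $\mathit{at}_X$ for $\bigvee_{n\in X}\mathit{at}_n$. The propositional formula $\mathit{Label}$ says that

* exactly one $\mathit{cur}_{n,j}$ holds;
* $a_i$ holds iff this $n$ hits $i$, and $b_i$ holds iff it balances $i$;
* $\mathit{prev}_{n,j}$ implies $\mathit{at}_m$ for some successor $m$ of $n$.

We put $\psi\equiv\mathit{at}_\rho\wedge\mathbf G_{=1}(\mathit{Label}\wedge\mathit{Move}\wedge\mathit{Stay}\wedge\mathit{Rec})$, where

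$$\begin{aligned}
\mathit{Move}&\equiv\textstyle\bigwedge_{n\text{ non-sink},\,j}\big(\mathit{cur}_{n,j}\Leftrightarrow(\neg\mathit{prev}_{n,j}\wedge\mathbf F_{=1}\,\mathit{prev}_{n,j})\big),\\
\mathit{Stay}&\equiv\textstyle\bigwedge_{n\text{ sink}}(\mathit{at}_n\Rightarrow\mathbf G_{=1}\,\mathit{at}_n),\\
\mathit{Rec}&\equiv\mathit{at}_{\mathit{Ctl}}\Rightarrow\mathbf F_{>0}\,\mathit{at}_{\mathit{Acc}} .
\end{aligned}$$

(a) Keep only the states reachable from $s$, and place a state over $n$ if it satisfies $\mathit{at}_n$. Let $t\models\mathit{cur}_{n,j}$, where $n$ is not a sink. Almost every run from $t$ visits a state satisfying $\mathit{prev}_{n,j}$, and this state lies over a successor of $n$. Every state before the first such visit satisfies $\neg\mathit{prev}_{n,j}\wedge\mathbf F_{=1}\mathit{prev}_{n,j}$, and hence $\mathit{cur}_{n,j}$.

Replace the outgoing distribution of every such $t$ by the distribution of this first visit, and make the states over sinks absorbing. The new chain satisfies (R1). By the strong Markov property, its runs are distributed as the old runs with some states skipped. Each skipped state lies over the same node as the last retained one. So the probability of visiting any given set of nodes is unchanged, from every state. Now (R2) follows from $\Theta$, and liveness from $\mathit{Rec}$.

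(b) The new states are triples $(t,j,h)$, where $t$ is a state of the realization, $j$ is a bit, and $h$ is either $\bot$ or a pair of a non-sink and a bit. Let $t$ lie over $n$. If $n$ is not a sink, then $(t,j,h)$ moves to $(t',j',(n,j))$ with probability $\mathit{Prob}(t,t')/2$, for each $t'$ and $j'$. If $n$ is a sink, it moves to $(t,j,\bot)$.

The state $(t,j,h)$ satisfies $\mathit{cur}_{n,j}$, the proposition $\mathit{prev}_h$ if $h\neq\bot$, and the $a_i,b_i$ prescribed by $n$. We keep the states reachable from $s=(s',0,\bot)$. The sequence of visited nodes is distributed as in the realization, so only $\mathit{Move}$ needs an argument.

A state satisfying $\mathit{cur}_{n,j}$ does not satisfy $\mathit{prev}_{n,j}$, because the diagram has no self-loops, while all its successors do. Conversely, consider a state satisfying neither proposition. Follow a path to a state over a sink, choosing the bit $1-j$ at every step. This has positive probability, and $\mathit{prev}_{n,j}$ then never holds. So $\mathbf F_{=1}\mathit{prev}_{n,j}$ fails. ∎

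## 4 Computing with Points in $[-1,1]^2$

In every realization, the map $z=y$ satisfies the following equations at each state $s$ over a node $n$:

$$z_i(s)=\begin{cases}1&\text{if }i\in H(n),\\-1&\text{if }i\notin H(n)\text{ and }n\text{ is a sink},\\ \sum_t\mathit{Prob}(s,t)\,z_i(t)&\text{otherwise,}\end{cases}\qquad z_i(s)=0\ \text{ if }i\in B(n).\tag{E}$$

An *annotation* is any map $z$ from states to $[-1,1]^3$ satisfying (E). Annotations allow us to build realizations locally.

**Lemma 4.** Suppose a chain satisfies (R1), has an annotation $z$, and from every state almost surely reaches a state over a sink. Then $z=y$, and the chain is a realization.

*Proof.* Stop the run at the first state whose node hits $i$ or is a sink. Along the stopped run, $z_i$ is a bounded martingale. Its final value is $1$ if $i$ is hit and $-1$ otherwise. Take expectations. ∎

We write $\mathsf h_i[n_1,\dots,n_m]$ for a fresh node with successors $n_1,\dots,n_m$ that hits only $i$ and balances nothing. Likewise, $\mathsf b_i[n_1,\dots,n_m]$ is a fresh node that balances only $i$ and hits nothing. The *value* of a state is $v(s)=(y_1(s),y_2(s))$. The unit vectors of $\mathbb R^2$ are $e_1,e_2$.

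### 4.1 Constants

Let $i\in\{1,2\}$ and $k=3-i$. Let $\mathit{Sink}_{i,1}$ be a sink that hits only $i$, and $\mathit{Sink}_{i,-1}$ a sink that hits nothing. Neither balances anything. For a rational $r\in[-1,1]$, put $\sigma=1$ if $r\ge0$ and $\sigma=-1$ otherwise. Define the *constant node*

$$K_i(r)=\mathsf b_k\big[\mathit{Sink}_{i,\sigma},\ \mathsf h_k[K_i(2r-\sigma)]\big].$$

There is one such node for each pair $(i,r)$ that is needed. Since $2r-\sigma\in[-1,1]$ and denominators do not grow, the recursion produces finitely many nodes.

**Lemma 5.** In every realization, every state $s$ over $K_i(r)$ has $v(s)=re_i$ and $y_3(s)=-1$.

*Proof.* No node reachable from $K_i(r)$ hits 3, and $y_k(s)=0$ by (R2). States over the two successor nodes have $y_k=-1$ and $y_k=1$, so each node is entered with probability $1/2$. Hence $y_i(s)=(\sigma+m)/2$, where $m$ is an average of $y_i$ over states over $K_i(2r-\sigma)$.

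Let $e$ be the supremum of $|y_i(s)-r|$ over all $r$ and all $s$ over $K_i(r)$. We obtain $e\le e/2$, so $e=0$. ∎

The nodes of this subsection have a finite *standard realization*. It has one state over each node and uniform transition probabilities.

### 4.2 Gadgets

A *port* is a node of the form $\mathsf h_3[\dots]$. States over ports have $y_3=1$. A *gadget* is an acyclic piece of a diagram that is entered at a port, its *output*. It is left either to a constant node or to one of some given ports, its *inputs*. For a state $s$ over the output, let $\kappa_s$ be the distribution of the first state outside the gadget, conditioned on leaving through an input.

A gadget *computes* an affine map $f$ if there is a constant $\pi>0$ such that, in every realization and for every $s$ over the output, the run from $s$ leaves through an input with probability $\pi$, and

$$v(s)=f\Big(\sum\nolimits_t\kappa_s(t)\,v(t)\Big).$$

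Such a gadget *admits* $u\in[-1,1]^2$ if the following construction is possible. We are given the standard realization of the constants and one state annotated $(u,1)$ over each input. We can then add finitely many annotated states over the gadget, satisfying (R1) and (E), including a state over the output annotated $(f(u),1)$. From this state, the run leaves through the inputs with total probability $\pi$, and through each input with positive probability.

For $i\in\{1,2\}$ and rationals $r\in[-1,1]$ and $c\in(0,1]$, we define

$$\begin{aligned}
\mathit{Avg}_{i,r}(n)&=\mathsf h_3\big[\mathsf b_3[\,n,\ K_i(r)\,]\big],\\
\mathit{Scale}_{i,c}(n)&=\mathsf h_3\big[\mathsf b_3[\,K_i(-1),\ \mathsf h_i[\mathsf b_i[\,K_i(-c),\ n\,]]\,]\big],\\
\mathit{Mix}(n,n')&=\mathsf h_3\big[\mathsf b_3[\,\mathit{Avg}_{1,1}(n),\ \mathsf b_1[\,K_1(-\tfrac12),\ \mathit{Avg}_{1,1}(n')\,]\,]\big].
\end{aligned}$$

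**Lemma 6.**

(a) $\mathit{Avg}_{i,r}$ computes $u\mapsto(u+re_i)/2$ with $\pi=1/2$. It admits every $u$.

(b) $\mathit{Scale}_{i,c}$ computes, with $\pi=1/2$, the map that divides $u_i$ by $c$ and halves the other coordinate. It admits $u$ if $0\le u_i\le c$.

(c) $\mathit{Mix}(n,n')$ computes $u\mapsto u/4$ with $\pi=1/4$. It admits $u$ if $u_1>0$. Moreover, $\kappa_s$ gives positive mass to $n'$, and it gives mass $w_1/(1+w_1)$ to $n$. Here $w$ is the mean value of the exit state, conditioned on leaving through $n'$.

*Proof.* Let $s$ lie over the output, and let $\bar u=\sum_t\kappa_s(t)v(t)$. The calculations below use only (E) and Lemma 5, so they also apply to annotations. To show that $u$ is admitted, it therefore suffices to give transition probabilities that satisfy the balance equations and enter every input.

(a) Ports have $y_3=1$ and constants have $y_3=-1$. So the balance at $\mathsf b_3$ holds iff each of the two nodes is entered with probability $1/2$. The claims follow.

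(b) As in (a), the balance at $\mathsf b_3$ shows that the run leaves through $n$ with probability $1/2$. The coordinate $3-i$ is not hit in the gadget and vanishes at both constants, so it is halved.

Let $\alpha$ be the probability of passing through $\mathsf h_i$. Averaging the balance equation over the visited states over $\mathsf b_i$ gives $\frac12\bar u_i-(\alpha-\frac12)c=0$. Therefore

$$y_i(s)=\alpha-(1-\alpha)=\bar u_i/c .$$

Now let $0\le u_i\le c$. Move from $\mathsf b_i$ to $n$ with probability $c/(c+u_i)$, and from $\mathsf b_3$ to $\mathsf h_i$ with probability $(c+u_i)/(2c)$. The first choice balances $i$. The product of the two probabilities is $1/2$, which balances 3.

(c) Let $\alpha$, $\beta$ and $\gamma$ be the probabilities of entering $\mathit{Avg}_{1,1}(n)$, $\mathit{Avg}_{1,1}(n')$ and $K_1(-\frac12)$ from $\mathsf b_3$ or $\mathsf b_1$. The balance at $\mathsf b_3$ gives $\alpha+\beta=\gamma=1/2$. Since $\gamma>0$, the balance at $\mathsf b_1$ forces $\beta>0$. By (a), this balance reads

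$$\beta\,\frac{1+w_1}{2}=\frac\gamma2=\frac14 .$$

Hence $2\beta=1/(1+w_1)$ and $2\alpha=w_1/(1+w_1)$. The run leaves through $n$ and $n'$ with probabilities $\alpha/2$ and $\beta/2$. So $\pi=1/4$, and $\kappa_s$ gives them the masses $2\alpha$ and $2\beta$. Finally,

$$v(s)=\frac12\cdot\frac{\bar u+e_1}{2}-\frac12\cdot\frac{e_1}{2}=\frac{\bar u}4 .$$

Now let $u_1>0$. Move from $\mathsf b_1$ to $\mathit{Avg}_{1,1}(n')$ with probability $1/(2+u_1)$, which balances 1. Move from $\mathsf b_3$ to $\mathit{Avg}_{1,1}(n)$ with probability $\alpha=u_1/(2+2u_1)>0$. Then $\beta=1/(2+2u_1)$ and $\alpha+\beta=1/2$, which balances 3. ∎

Suppose the output of a gadget computing $f$ is the input of a one-input gadget computing $g$. Since the maps are affine and the probabilities $\pi$ do not depend on the state, the combined gadget computes $g\circ f$. It admits $u$ if the first gadget admits $u$ and the second admits $f(u)$.

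**Lemma 7.** For all positive rationals $\mu_1,\mu_2$, there is a one-input gadget $\mathit{Diag}_{\mu_1,\mu_2}$ that computes $u\mapsto(\mu_1u_1,\mu_2u_2)$ with $\pi\le1/4$. It admits $u\in[-1,1]^2$ whenever the image of $u$ lies in $[0,\frac12]^2$.

*Proof.* Choose $j\geq 0$ so that $c_i=1/(2^{j+1}\mu_i)\le1$ for $i=1,2$. Apply $\mathit{Avg}_{1,0}$ exactly $j$ times, then $\mathit{Scale}_{1,c_1}$, and then $\mathit{Scale}_{2,c_2}$. Coordinate $i$ is multiplied by $2^{-j}/(2c_i)=\mu_i$. The two conditions from Lemma 6(b) become $0\le\mu_1u_1\le1/2$ and $0\le\mu_2u_2\le1$. ∎

## 5 Constructing the Diagram $\mathcal D_{\mathcal M}$

### 5.1 The tests

By Lemmas 5 and 6, every state over the port

$$\mathit{Base}=\mathit{Avg}_{2,\,2\varepsilon^2}\big(\mathsf h_3[K_1(2\varepsilon)]\big)$$

has value $\mathbf p(\varepsilon)$. For each non-empty $J\subseteq\{2,3\}$, let $T_J$ be a port whose successors are $\mathit{Base}$ and the outputs of $\mathit{Diag}_{1/p,\,1/p^2}(T_J)$ for $p\in J$.

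**Lemma 8.** In every realization, the value $u$ of a state over $T_J$ satisfies $0\le u_1\le\varepsilon$ and $d(u)\ge0$. If $u=\mathbf p(\xi)$ with $\xi>0$, then $\xi\in\Xi_J$.

*Proof.* Let $W$ be the convex hull of the compact set $\{\mathbf p(\xi)\mid\xi\in\Xi_J\cup\{0\}\}$. It is compact and contains $\mathbf p(\varepsilon)$. For $p\in J$, the map $D_{1/p}$ sends $W$ into itself and is $\frac12$-Lipschitz.

Let $e$ be the supremum of the distances from $W$ of the values of states over $T_J$. Each such value is a convex combination of $\mathbf p(\varepsilon)$ and points $D_{1/p}(\bar u)$, where $\bar u$ is an average of values over $T_J$. Distance from $W$ is a convex function, so $e\le e/2$. Thus all the values lie in $W$, and the claims follow from Lemma 2. ∎

### 5.2 The control states

For each control state $q$, we introduce a port $C_q$. Its successors are the outputs of the gadgets

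$$\mathit{Step}_\delta=\mathit{Diag}_{4/\lambda,\,4/\lambda^2}\big(\mathit{Mix}(C_{q'},T_J)\big),$$

one for each transition $\delta=(q,\mathit{op},q')$, where $(\lambda,J)$ is the pair assigned to $\mathit{op}$. The gadget $\mathit{Step}_\delta$ computes $D_{1/\lambda}$.

The node $\mathit{Root}$ hits nothing and balances 1 and 2. Its only successor is the output of

$$\mathit{Avg}_{2,\,-\varepsilon^2/2}\big(\mathit{Avg}_{1,\,-\varepsilon}(C_{q_0})\big),$$

a gadget computing $u\mapsto(u-\mathbf p(\varepsilon))/4$.

This completes $\mathcal D_{\mathcal M}$. The set $\mathit{Ctl}$ consists of all $C_q$, and $\mathit{Acc}$ of those with $q$ accepting. A state *represents* $(q,c_1,c_2)$ if it lies over $C_q$ and has value $\mathbf p(\xi)$, where $\xi$ is the code of $c_1,c_2$.

**Lemma 9.** In every realization, the values of all states over $\mathit{Ctl}$ and over the outputs of the gadgets $\mathit{Step}_\delta$ have non-negative defect.

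*Proof.* Let $e\in[0,2]$ be least such that all values over $\mathit{Ctl}$ have defect at least $-e$. Let $s$ lie over the output of $\mathit{Step}_\delta$. By Lemmas 6(c) and 8, the distribution $\kappa_s$ gives mass at most $\varepsilon$ to $C_{q'}$, and the states over $T_J$ have non-negative defect. Hence

$$d(v(s))\ \ge\ \lambda^{-2}\sum_t\kappa_s(t)\,d(v(t))\ \ge\ -9\varepsilon e .$$

Every value over $\mathit{Ctl}$ is a convex combination of such values. Lemma 2 gives $e\le\frac9{16}e$, so $e=0$. ∎

A *next control state* of $s$ is the first state over $\mathit{Ctl}$, after the starting position, on some path from $s$.

**Lemma 10.** If $s$ represents a configuration, then $s$ has a next control state, and every next control state of $s$ represents a successor configuration.

*Proof.* Let $v(s)=\mathbf p(\xi)$. Consider any successor $s'$ of $s$, lying over the output of $\mathit{Step}_\delta$. By Lemmas 2 and 9, $v(s')=\mathbf p(\xi)$. Therefore $\sum_t\kappa_{s'}(t)v(t)=\mathbf p(\lambda\xi)$. By Lemmas 2, 8 and 9, every state in the support of $\kappa_{s'}$ has value $\mathbf p(\lambda\xi)$.

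By Lemma 6(c), some of these states lie over $T_J$. So $\lambda\xi\in\Xi_J$ by Lemma 8, and $\delta$ is enabled. In Lemma 6(c) we now have $w_1=\lambda\xi>0$, so some of these states lie over $C_{q'}$. Each of them represents the result of applying $\delta$.

No node of $\mathit{Ctl}$ is reachable from a test or a constant, so all next control states arise in this way. ∎

### 5.3 Justifying the correctness of $\mathcal D_{\mathcal M}$

**Proposition 11.** If a live realization has a state representing a configuration, then $\mathcal M$ has a recurrent computation from that configuration. Every realization with a state over $\mathit{Root}$ has a state representing $(q_0,0,0)$.

*Proof.* Starting from the representing state, repeatedly move to a next control state and then follow a path to a state over $\mathit{Acc}$. This is possible by Lemma 10 and liveness. By Lemma 10, the visited states over $\mathit{Ctl}$ represent a recurrent computation.

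A state over $\mathit{Root}$ has value $(0,0)$. Hence $\mathbf p(\varepsilon)$ is a convex combination of values over $C_{q_0}$. By Lemmas 2 and 9, one of these values equals $\mathbf p(\varepsilon)$. ∎

**Proposition 12.** Suppose $\mathcal M$ has a recurrent computation from a configuration $\mathit{conf}$. Then some live realization has a state representing $\mathit{conf}$, and each of its states can reach a state over a sink. The realization can be chosen finite if the computation is ultimately periodic, and to contain a state over $\mathit{Root}$ if $\mathit{conf}=(q_0,0,0)$.

*Proof.* We build an annotated chain. Start with the standard realization of the constants and a state over $\mathit{Base}$ annotated $(\mathbf p(\varepsilon),1)$.

For $\xi\in\Xi_J$, we obtain a state $t_{J,\xi}$ over $T_J$ annotated $(\mathbf p(\xi),1)$ by induction on $\varepsilon/\xi$. The state $t_{J,\varepsilon}$ moves to the state over $\mathit{Base}$. For $\xi<\varepsilon$, choose $p\in J$ with $p\xi\in\Xi_J$, and apply Lemma 7 with input state $t_{J,p\xi}$. Each $t_{J,\xi}$ requires finitely many states, and we include only those used below.

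Let the computation have control states $q^m$, codes $\xi_m$ and transitions $\delta_m$, for $m\geq0$. Introduce states $s_m$ over $C_{q^m}$ annotated $(\mathbf p(\xi_m),1)$. If $(\lambda,J)$ belongs to $\delta_m$, then $\xi_{m+1}=\lambda\xi_m\in\Xi_J$. By Lemmas 6(c) and 7, $\mathit{Step}_{\delta_m}$ admits $\mathbf p(\xi_{m+1})$.

Use $s_{m+1}$ and $t_{J,\xi_{m+1}}$ as its input states. The resulting output state is annotated $(\mathbf p(\xi_m),1)$, and $s_m$ moves to it with probability one. For an ultimately periodic computation, use finitely many $s_m$ and close the cycle. If $\mathit{conf}=(q_0,0,0)$, add states over $\mathit{Root}$ and its gadget by Lemma 6(a), with input state $s_0$.

A run that never enters a constant node or a sink passes through infinitely many $\mathit{Diag}$ gadgets. Each of them is left to a constant with probability at least $3/4$. From a constant, a sink is reached almost surely. So sinks are reached almost surely from every state, and Lemma 4 shows that the chain is a realization with the annotated values. It is live because $s_{m+1}$ is reachable from $s_m$ and the computation is recurrent. ∎

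## 6 Small Models in Dimension Two

Let $\varphi$ have dimension at most two, and let it hold in a state of a finite Markov chain $M$ with state set $S$. Let $\Phi_1,\Phi_2$ be the path formulae carrying quantitative constraints. If there are fewer than two, use $\mathbf X\,\mathit{true}$ as a dummy subformula.

### 6.1 Types, cells and lines

Let $R$ consist of 0, 1 and the thresholds in $\varphi$. The *class* of $x\in[0,1]$ is $\{x\}$ if $x\in R$. Otherwise it is the open interval between consecutive elements of $R$ that contains $x$. The *type* of a state $s$ records

* which state subformulae of $\varphi$ hold in $s$;
* for each path subformula $\Phi$, whether $\mathbb P_s(\Phi)$ is 0, 1, or strictly in between;
* the classes of $\mathbb P_s(\Phi_1)$ and $\mathbb P_s(\Phi_2)$.

The number $N$ of types is $2^{O(|\varphi|)}$.

Define the *vector* $x(s)\in[0,1]^2$ as follows. If $\Phi_i$ is an until formula, then $x_i(s)=\mathbb P_s(\Phi_i)$. If $\Phi_i=\mathbf X\chi$, then $x_i(s)$ is 1 when $s\models\chi$ and 0 otherwise.

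A state $s$ is *inner* if neither coordinate of $x(s)$ belongs to $R$. This depends only on its type. For an inner state $s$, both $\Phi_i$ are until formulae with probability strictly between 0 and 1, so

$$x(s)=\sum\nolimits_t\mathit{Prob}(s,t)\,x(t).\tag{1}$$

The *cell* of $s$ is the product of the two classes, which is an open rectangle $A$. From a state with vector in $A$, some state with $x_1=1$ is reachable, and its vector is outside $A$.

Since $S$ is finite, we can fix for each cell $A$ a closed rectangle $A'\subset A$ whose interior contains all vectors $x(s)$ lying in $A$. The *lines* of an inner type are the four lines through the sides of $A'$. For any other type, some coordinate $x_i$ is the same for all its states, and we fix one such line $x_i=\mathit{const}$.

### 6.2 Moving the vectors onto lines

A *spine* is a sequence $u_1,\dots,u_k$ of new states with $k\le N+1$. Its *head* is $u_1$. Each $u_j$ has an *owner* $o(u_j)\in S$, whose type it inherits, a vector $x(u_j)$, and an outgoing distribution $\mu_{u_j}$. Spines are of two kinds.

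* A *trivial* spine has one state, which copies the vector and the outgoing distribution of a non-inner owner.
* In an *inner* spine, all owners are inner. Each $x(u_j)$ lies in the cell of its owner and equals $\sum_t\mu_{u_j}(t)x(t)$. Furthermore,
$$\mu_{u_j}=(1-\eta)\,\mathit{Prob}(o(u_j),\cdot)+\eta\,\mathbf 1_t\quad\text{for some }0\le\eta<1 ,$$
where $\mathbf 1_t$ is the point mass at $t$. Here $t$ is a state of $S$ or the state $u_{j+1}$, and it has the type of some successor of $o(u_j)$.

**Lemma 13.** For every $s\in S$, the vector $x(s)$ is a convex combination of vectors of heads that have owner $s$ and lie on lines of the type of $s$.

*Proof.* If $s$ is not inner, use a trivial spine. Otherwise, let $A$ be its cell. In this proof, all states of a path except possibly the last must have vectors in $A$. Let $Z$ be the set of states reachable from $s$ by such paths. An *exit* is a state of $Z$ with vector outside $A$.

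Let $L$ be the affine hull of $x(Z)$. Exits exist, so $\dim L\ge1$. Let $Y$ be the set of those vectors of heads with owner $s$ that lie in $L\setminus A'$. We claim that $x(s)$ is in the convex hull of $Y$.

Suppose not. By separation, there is a non-constant affine function $\ell$ on $L$ with $\ell(x(s))=0$ and $\ell\le0$ on $Y$. We write $\ell(t)$ for $\ell(x(t))$.

*Step 1. There is a path $s=s_0,\dots,s_m,t$ to an exit $t$ with $\ell(s_m)\ge0$ and $\ell(t)>0$.*

The function $\ell$ is not identically zero on $Z$. Take a shortest path to a state with $\ell\neq0$. Its penultimate state has $\ell=0$, so by (1) it has a successor $s'$ with $\ell(s')>0$. If $s'$ is an exit, we are done.

Otherwise, let $Z'$ be the set of states reachable from $s'$ by paths along which $\ell$ does not decrease. Suppose $Z'$ contains no exit. Then, by (1), the states maximizing $\ell$ in $Z'$ form a set closed under successors. This is impossible, since $A$ can be left from each of them. So $Z'$ contains an exit, which gives the path.

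*Step 2. The path yields a point of $Y$ with $\ell>0$.*

The segment from $x(s_m)$ to $x(t)$ contains a point

$$z=(1-\eta)x(s_m)+\eta\, x(t)\in A\setminus A',\qquad 0<\eta<1 .$$

We have $z\in L$ and $\ell(z)>0$.

Put $j_1=0$. While $j_l<m$, let $j_{l+1}$ be the largest $j\le m$ such that $s_j$ has the type of $s_{j_l+1}$. This produces indices $0=j_1<\dots<j_k=m$. The states with indices $j_2,\dots,j_k$ have distinct types, so $k\le N+1$. For $0<\zeta<1$, define a spine with owners $s_{j_1},\dots,s_{j_k}$ by

$$\mu_{u_k}=(1-\eta)\,\mathit{Prob}(s_m,\cdot)+\eta\,\mathbf 1_t,\qquad \mu_{u_l}=\zeta\,\mathit{Prob}(s_{j_l},\cdot)+(1-\zeta)\,\mathbf 1_{u_{l+1}}\quad(l<k).$$

By (1), $x(u_k)=z$ and $x(u_l)=\zeta x(s_{j_l})+(1-\zeta)x(u_{l+1})$. All these vectors lie in the convex set $A\cap L$, so this is an inner spine. As $\zeta\to0$, we have $x(u_1)\to z$. Since $A\setminus A'$ is open, for small $\zeta$ we get $x(u_1)\in Y$ and $\ell(x(u_1))>0$. This contradiction proves the claim.

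Finally, write $x(s)$ as a convex combination of finitely many points of $Y$. Mixing the distribution of a head with $\mathit{Prob}(s,\cdot)$ gives another spine, and moves the vector of the head along the segment towards $x(s)$. We can thus move each head onto the boundary of $A'$. This only multiplies the differences from $x(s)$ by positive numbers, so $x(s)$ remains in the convex hull. ∎

For each $s$, fix such a combination with finitely many heads and positive coefficients. Assign to each of these heads one line of its type on which it lies.

### 6.3 Selecting the heads

On a line, two extreme points suffice to express all the others. We keep a few additional heads to preserve reachability.

Let $\Phi=\chi\,\mathbf U\,\chi'$ be a subformula. A state is *pending* if it satisfies $\chi\wedge\neg\chi'$. We associate two *goals* with $\Phi$: the set $\Phi^+$ of states satisfying $\chi'$, and the set $\Phi^-$ of states with $\mathbb P_s(\Phi)=0$. Being pending and belonging to a goal depend only on the type.

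For a goal $g$, let $\mathit{rank}_g(s)\in\mathbb N\cup\{\infty\}$ be the length of a shortest path from $s$ to $g$ whose states, except the last, are pending. We use the following standard facts about finite chains [2, Section 10.1].

* **(F1)** $\mathbb P_s(\Phi)>0$ iff $\mathit{rank}_{\Phi^+}(s)<\infty$, and $\mathbb P_s(\Phi)<1$ iff $\mathit{rank}_{\Phi^-}(s)<\infty$.
* **(F2)** The map $s\mapsto\mathbb P_s(\Phi)$ is the only function that is 1 on $\Phi^+$, is 0 on $\Phi^-$, and elsewhere equals its average over the successors.

Group the fixed heads by type and line. The vectors of a group span a segment, possibly a single point. Split the group into at most three *parts*: the heads at each endpoint, and the heads strictly between the endpoints.

From each non-empty part, *keep* one arbitrary head and, for each goal $g$, one head whose owner has the least $\mathit{rank}_g$ in that part. In total, $O(|\varphi|\cdot N)$ heads are kept.

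**Lemma 14.** For each $s\in S$, there is a distribution $\sigma_s$ on kept heads of the type of $s$ such that $\sum_u\sigma_s(u)x(u)=x(s)$. For every goal $g$, its support contains a head $u$ with $\mathit{rank}_g(o(u))\le\mathit{rank}_g(s)$.

*Proof.* The vector of any fixed head $h$ is a convex combination of the vectors of kept heads in its group, with positive weight on all kept heads in the part of $h$. For an endpoint, use the uniform distribution on these heads. For a point strictly between the endpoints, give them sufficiently small weights and compensate using the two endpoints.

Substitute these combinations into the one fixed for $s$. The latter uses some head $h$ with owner $s$, and the kept heads in the part of $h$ provide the required ranks. ∎

**Proposition 15.** The formula $\varphi$ has a model with $O(|\varphi|\cdot N^2)=2^{O(|\varphi|)}$ states.

*Proof.* The states of the new chain $M'$ are the states of the spines with kept heads. Each takes the valuation of its owner. The outgoing distribution $\mathit{Prob}'(u,\cdot)$ is obtained from $\mu_u$ by redistributing the mass of every $t\in S$ according to $\sigma_t$. The size bound is immediate.

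Let $u$ be a state of $M'$ with owner $s$. Since $\mu_u$ is positive on every successor of $s$, the definition of spines and Lemma 14 give the following.

* **(P1)** The successors of $u$ and those of $s$ have the same set of types.
* **(P2)** If $0<\mathit{rank}_g(s)<\infty$, then $u$ has a successor whose owner has a smaller $\mathit{rank}_g$.
* **(P3)** If $s$ is inner, then $\sum_{u'}\mathit{Prob}'(u,u')x(u')=x(u)$. Otherwise this sum equals $\sum_t\mathit{Prob}(s,t)x(t)$, and $x(u)=x(s)$.

We show by structural induction that each state subformula holds in $u$ iff it holds in $o(u)$. Only the probabilistic operator needs attention. Let $\Phi$ be a path subformula whose arguments satisfy the claim, and write $\mathbb P'$ for probabilities in $M'$. It suffices to show that $\mathbb P'_u(\Phi)$ is 0 (respectively 1) iff $\mathbb P_s(\Phi)$ is, and that the two numbers have the same class if $\Phi\in\{\Phi_1,\Phi_2\}$.

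*Case $\Phi=\mathbf X\chi$.* The first assertion follows from (P1). If $\Phi=\Phi_i$, then no state is inner, and (P3) gives $\mathbb P'_u(\Phi)=\mathbb P_s(\Phi)$.

*Case $\Phi=\chi\,\mathbf U\,\chi'$.* If $\mathbb P_s(\Phi)>0$, then (F1) and (P2) give $\mathbb P'_u(\Phi)>0$. If $\mathbb P_s(\Phi)=0$, then by (P1) every path from $u$ through pending states visits only states whose owners have probability 0. None of them satisfies $\chi'$, so $\mathbb P'_u(\Phi)=0$. Thus the goal $\Phi^-$ of $M'$ consists exactly of the states whose owners are in $\Phi^-$.

If $\mathbb P_s(\Phi)<1$, then (F1) and (P2) now give $\mathbb P'_u(\Phi)<1$. If $\mathbb P_s(\Phi)=1$, then by (P1) every path from $u$ through pending states visits only states whose owners have probability 1. It never reaches $\Phi^-$, so $\mathbb P'_u(\Phi)=1$ by (F1).

Finally, let $\Phi=\Phi_i$. The owners of states in the two goals are not inner, so $x_i$ is 1 on $\Phi^+$ and 0 on $\Phi^-$ in $M'$. At all other states, $x_i$ equals its average over the successors, by (P3) and by (F2) for $M$. By (F2) for $M'$, we obtain $\mathbb P'_u(\Phi_i)=x_i(u)$. This number is in the class of $\mathbb P_s(\Phi_i)$ by the definition of spines.

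This completes the induction. If $s\models\varphi$, then every state in the support of $\sigma_s$ satisfies $\varphi$ in $M'$. ∎

## 7 The Undecidability and Decidability Results

**Theorem 16.**

1. For formulae $\Theta\wedge\psi$, where $\psi$ is a qualitative F,G-formula of nesting depth two, satisfiability is $\Sigma^1_1$-complete and finite satisfiability is $\Sigma^0_1$-complete. Moreover, no decidable set contains all finitely satisfiable formulae of this form and no unsatisfiable ones.
2. Every finitely satisfiable PCTL formula $\varphi$ without step bounds and of dimension at most two has a model with $2^{O(|\varphi|)}$ states. Finite satisfiability for these formulae is in EXPSPACE.

In particular, finite satisfiability for formulae without step bounds and of dimension at most $k$ is decidable iff $k\le2$.

*Proof.* Apply Lemma 3 to $\mathcal D_{\mathcal M}$ with $\rho=\mathit{Root}$. By Propositions 11 and 12, the formula $\Theta\wedge\psi$ is satisfiable iff $\mathcal M$ has a recurrent computation. It is finitely satisfiable if some recurrent computation is ultimately periodic. Proposition 1 now gives both lower bounds and the inseparability claim.

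Satisfiability is in $\Sigma^1_1$. A countable Markov chain, together with a labelling of its states by subformulae, can be coded by one function $\mathbb N\to\mathbb N$. Correctness of the labelling is arithmetical in this function.

To decide whether $\varphi$ has a model with $m$ states, enumerate all graphs on $m$ states and all labellings by subformulae. By (F1) and (F2), the existence of transition probabilities that make a labelling correct is expressed by an existential sentence over the reals, of size polynomial in $m$ and $|\varphi|$. Such sentences are decidable in polynomial space [6]. Hence finite satisfiability is in $\Sigma^0_1$, and item 2 follows from Proposition 15. ∎

Negation preserves dimension. So in dimension three, validity is $\Pi^1_1$-complete and finite validity is $\Pi^0_1$-complete, while in dimension two finite validity is decidable.

If two further thresholds are given as input, the rest of the formula can be fixed. This also fixes the number of atomic propositions.

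**Corollary 17.** There is a fixed qualitative F,G-formula $\psi_0$ such that it is $\Sigma^1_1$-complete to decide, for given rationals $r_1,r_2\in[0,1]$, whether $\Theta\wedge\psi_0\wedge\mathbf F_{=r_1}a_1\wedge\mathbf F_{=r_2}a_2$ is satisfiable.

*Proof.* Consider a program that reads an index $e$ of a recursive tree, guesses a branch node by node, and passes through an accepting state after verifying each node. The existence of an infinite branch is $\Sigma^1_1$-complete [18]. Minsky's simulation [15] turns this program into a fixed two-counter machine $\mathcal M$ for which the existence of a recurrent computation from a given $(q_0,m,0)$ is $\Sigma^1_1$-hard.

Let $\psi_0$ be given by Lemma 3 for $\mathcal D_{\mathcal M}$ and $\rho=C_{q_0}$. For $\xi=\varepsilon2^{-m}$, put $r_1=(1+\xi)/2$ and $r_2=(1+\xi^2)/2$. The last two conjuncts then say that the state over $\rho$ represents $(q_0,m,0)$. Propositions 11 and 12 give hardness, and the upper bound is as in Theorem 16. ∎

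## 8 Conclusions

Three occurrences of $\mathbf F_{=1/2}$ make satisfiability in the F,G-fragment as hard as in full PCTL. For finite satisfiability without step bounds, this number cannot be reduced.

Two questions remain open. The first is the exact complexity of finite satisfiability in dimension two, which is EXPTIME-hard by [4] and in EXPSPACE by Theorem 16. The second is general satisfiability in dimensions one and two. Section 6 does not apply to it, because in an infinite model the vectors may accumulate at the boundary of a cell, and almost-sure reachability is not determined by the underlying graph.
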